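\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\bA}{\mathfrak A}
\newcommand{\bC}{\mathfrak C}
\newcommand{\bD}{\mathfrak D}
\newcommand{\ex}[1]{\langle #1\rangle}
\newcommand{\cl}[1]{\overline{\langle #1\rangle}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\fPol}{fPol}
\DeclareMathOperator{\VCSP}{VCSP}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Feas}{Feas}
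\DeclareMathOperator{\OIT}{OIT}
\DeclareMathOperator{\NAE}{NAE}

\title{An Algebraic Dichotomy for Valued Structures\\ with an Oligomorphic Automorphism Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every valued structure with an oligomorphic automorphism group has a core, unique up to isomorphism, and that it pp-constructs 1-in-3-SAT unless this core has a pseudo-Siggers fractional polymorphism. If the group has at most $2^{\mathrm{poly}(n)}$ orbits of $n$-tuples, the two cases exclude each other. This extends the Barto--Pinsker theorem from relational to valued structures. It covers the resilience template of every union of connected conjunctive queries in bag semantics, where it gives the converse of a recent theorem of Bodirsky and Semani\v{s}inov\'a. The dichotomy is algebraic: we give no algorithm for the second case.

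We also determine which relations are improved by all fractional polymorphisms of a valued structure with an oligomorphic automorphism group. They need not be pp-expressible, even if the structure has only one relation. This answers a question of Bodirsky, Semani\v{s}inov\'a and Lutz.
\end{abstract}

\section{Introduction}

An instance of the \emph{valued constraint satisfaction problem} $\VCSP(\Gamma)$ is a finite sum of cost functions from a fixed valued structure $\Gamma$, and the task is to minimise it. Many natural problems of this form need an infinite domain. Examples are minimum feedback arc set, multicut, and the \emph{resilience} problems of database theory, which ask how many facts must be deleted from a database to make a query false. Their templates can be chosen with an \emph{oligomorphic} automorphism group, one that has finitely many orbits of $n$-tuples for each $n$~\cite{BSL}.

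The standard way to prove such a problem NP-hard is to show that $\Gamma$ \emph{pp-constructs} the template $(\{0,1\};\OIT)$ of 1-in-3-SAT. A classification needs a positive description of the templates for which this is impossible. Such a description is available in two general settings.
\begin{itemize}
\item Over a finite domain, these templates have a cyclic fractional polymorphism. This result of Kozik and Ochremiak~\cite{KO} is the first step of the finite-domain complexity dichotomy~\cite{KKR,Bulatov,Zhuk}.
\item For relational structures with an oligomorphic group, Barto and Pinsker~\cite{BP} showed that the model-complete core has a pseudo-Siggers polymorphism, extending a theorem of Siggers~\cite{Siggers}.
\end{itemize}

For templates that are both valued and infinite, the corresponding statement has been obtained by classifying particular families: temporal structures~\cite{BBS} and, in recent work of Bodirsky and Semani\v{s}inov\'a~\cite{BS}, resilience templates of digraph queries. The latter paper also introduces pseudo Taylor fractional polymorphisms and shows that they prevent a resilience template from pp-constructing 1-in-3-SAT. We prove the converse, and not only for resilience.

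\begin{theorem}\label{thm:intro}
Let $\Gamma$ be a valued structure with an oligomorphic automorphism group, and let $\Delta$ be its core. Then at least one of the following holds.
\begin{enumerate}
\item $\Gamma$ pp-constructs $(\{0,1\};\OIT)$.
\item $\Delta$ has a fractional polymorphism that is concentrated on operations $s$ for which there are $e_1,e_2\in\overline{\Aut(\Delta)}$ with
\begin{equation}\label{eq:siggers}
e_1 s(x,y,x,z,y,z)=e_2 s(y,x,z,x,z,y)\quad\text{for all }x,y,z.
\end{equation}
\end{enumerate}
If $\Aut(\Gamma)$ has at most $2^{p(n)}$ orbits of $n$-tuples for some polynomial $p$, then exactly one of them holds.
\end{theorem}

The existence and uniqueness of the core are part of the result (Theorem~\ref{thm:core}). The bound on the number of orbits holds throughout the scope of the valued tractability conjecture~\cite[Conjecture~9.3]{BSL}, which predicts polynomial time whenever item~1 fails. That conjecture is therefore equivalent to the statement that, within its scope, item~2 implies polynomial time. We do not address this algorithmic statement. For resilience, the conjecture in~\cite{BS} asks for a fractional polymorphism that is canonical and pseudo cyclic, which is stronger than what we obtain.

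Over finite domains, fractional polymorphisms are usually obtained from the Galois connection with expressive power~\cite{CCCJZ,FZ}. Whether this connection survives for oligomorphic groups was asked in~\cite[Section~9]{BSL}; see also~\cite{BBS}. We show that it does not (Proposition~\ref{prop:example}), and that it is restored by allowing limits (Theorem~\ref{thm:galois}). Nevertheless, under the bound on the number of orbits, the fractional polymorphisms of $\Gamma$ determine whether $\Gamma$ pp-constructs 1-in-3-SAT (Corollary~\ref{cor:determine}).

The main step towards Theorem~\ref{thm:intro} is a statement about optimal solutions. Consider a core that does not pp-construct 1-in-3-SAT, and a symmetric expressible cost function whose feasible pairs form a connected non-bipartite graph. We show that the \emph{optimal} pairs also form a non-bipartite graph. The pseudoloop lemma of Barto, Bodor, Kozik, Mottet and Pinsker~\cite{BBKMP} then provides an optimal pair inside one orbit.

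Several ingredients have earlier models. Isolating two values on which Max-Cut can be simulated is an idea from finite-valued CSPs~\cite{TZ} and $0$-extension problems~\cite{Karzanov}. Schneider and Viola~\cite{SV} applied Farkas' lemma to finite-valued problems over infinite domains. Fulla and \v{Z}ivn\'y~\cite{FZ} introduced limits to treat infinitely many cost functions on a finite domain. The relational case of the Galois connection is due to Bodirsky and Ne\v{s}et\v{r}il~\cite{BN}.

\section{Preliminaries}

We follow the terminology of~\cite{BSL,BS}. All domains and signatures are finite or countably infinite. Maps are applied to tuples componentwise. For a permutation group $G$ on $C$, the set $\overline G$ consists of the maps $C\to C$ that agree with some member of $G$ on each finite set.

\subsection{Valued structures and expressive power}

A \emph{valued relation} on $C$ is a map $\phi\colon C^k\to\Q\cup\{\infty\}$. We write $\Feas(\phi)$ for the set of tuples of finite cost and $\Opt(\phi)$ for the set of tuples of minimum finite cost. A valued relation with values in $\{0,\infty\}$ is \emph{crisp} and is identified with its set of zeros. A \emph{valued structure} $\Gamma$ is a set $C$ with a family of valued relations, and $\Aut(\Gamma)$ is the group of permutations that preserve all their values.

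We call $\Gamma$ \emph{oligomorphic} if $\Aut(\Gamma)$ is. In that case every invariant function on $C^k$ takes finitely many values, so all minima below are attained. We say that $\Gamma$ has \emph{few orbits} if $\Aut(\Gamma)$ has at most $2^{p(n)}$ orbits of $n$-tuples for some polynomial $p$. This holds whenever $\Aut(\Gamma)$ contains the automorphism group of a homogeneous structure with a finite relational signature.

The set $\ex\Gamma$ is generated from the relations of $\Gamma$, crisp equality and the empty relation by the following operations:
\begin{itemize}
\item adding relations applied to arbitrary tuples of variables;
\item \emph{projection}, that is, minimising over some of the variables;
\item multiplying by a non-negative rational (with $0\cdot\infty=0$), and adding a rational;
\item $\Feas$ and $\Opt$.
\end{itemize}
A term built from these operations is a \emph{pp-expression}. All members of $\ex\Gamma$ are invariant under $\Aut(\Gamma)$. The relational structure $\Gamma^*$ consists of the crisp members of $\ex\Gamma$. Its set of relations is closed under primitive positive (pp) definitions.

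\subsection{Fractional polymorphisms and pp-constructions}

A \emph{fractional map} from $X$ to $C$ is a Borel probability measure $\omega$ on $C^X$, where $C$ is discrete. We write $f$ for a random map with distribution $\omega$. A \emph{fractional homomorphism} from $\Gamma$ to $\Delta$ is a fractional map with $\EE_\omega R^\Delta(f(t))\le R^\Gamma(t)$ for all symbols $R$ and tuples $t$. A fractional map from $C^\ell$ to $C$ \emph{improves} $\phi$ if
\[
\EE_\omega\,\phi(f(t^1,\dots,t^\ell))\le\frac1\ell\sum_{i=1}^\ell\phi(t^i)\quad\text{for all }t^1,\dots,t^\ell .
\]
It is a \emph{fractional polymorphism} of $\Gamma$, written $\omega\in\fPol(\Gamma)$, if it improves every relation of $\Gamma$.

\begin{lemma}[{cf.~\cite[Lemma~6.8]{BSL}}]\label{lem:improve}
Let $\Gamma$ be oligomorphic and $\omega\in\fPol(\Gamma)$. The invariant functions with values in $\RR\cup\{\infty\}$ that are improved by $\omega$ are closed under the operations above. In particular, $f$ is almost surely a polymorphism of $\Gamma^*$.
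\end{lemma}

\begin{proof}
Sums, scaling and shifting follow from linearity. For a projection, extend each $t^i$ by a minimiser. For $\Feas$, a cost with finite expectation is almost surely finite. For $\Opt$, a cost whose expectation is at most the minimum almost surely equals the minimum. The last statement follows because there are only countably many relations and tuples.
\end{proof}

A \emph{pp-power} of $\Gamma$ is a valued structure on some $C^d$ whose relations, read as relations on $C$, belong to $\ex\Gamma$. We say that $\Gamma$ \emph{pp-constructs} $\Delta$ if there are fractional homomorphisms in both directions between $\Delta$ and a pp-power of $\Gamma$. This notion is transitive. For oligomorphic structures with finite signatures it yields a polynomial-time reduction from $\VCSP(\Delta)$ to $\VCSP(\Gamma)$~\cite[Section~5]{BSL}.

The triangle $K_3$ and $(\{0,1\};\OIT)$ pp-construct each other~\cite{Book}, so we may use either. Moreover, $\Gamma$ pp-constructs $K_3$ if and only if $\Gamma^*$ does; see~\cite[Proposition~2.22]{Thesis}. Indeed, a fractional homomorphism almost surely preserves feasibility, so the relation of the pp-power may be replaced by its feasibility relation.

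An operation $s$ is \emph{pseudo-Siggers} with respect to $G$ if it satisfies~\eqref{eq:siggers} for some $e_1,e_2\in\overline G$. An $\ell$-ary operation $f$ is \emph{pseudo Taylor} if for every $i\le\ell$ it satisfies an identity
\[
e_1f(z_1,\dots,z_\ell)=e_2f(z_1',\dots,z_\ell')
\]
with $e_1,e_2\in\overline G$, where all $z_j,z_j'$ are among two variables and $z_i\ne z_i'$. Identifying variables in~\eqref{eq:siggers} shows that pseudo-Siggers operations are pseudo Taylor. A fractional polymorphism of $\Gamma$ has one of these properties if $f$ has it almost surely, with respect to $\Aut(\Gamma)$.

\subsection{Model-complete cores and pseudoloops}

An oligomorphic relational structure $\bA$ is a \emph{model-complete core} if $\End(\bA)=\overline{\Aut(\bA)}$. We say that $\bA$ \emph{pp-interprets} a structure \emph{with parameters} if there is a surjection from a subset of some $A^k$ onto that structure such that the subset, the preimage of equality, and the preimages of all relations are pp-definable in $\bA$ with finitely many constants.

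We use the following published results.

\begin{theorem}[Bodirsky~\cite{Cores,Book}]\label{thm:mc}
Every oligomorphic relational structure is homomorphically equivalent to a model-complete core, which is unique up to isomorphism. In a model-complete core, every orbit of tuples is pp-definable.
\end{theorem}

\begin{theorem}[\cite{BOP,BKOPP}]\label{thm:growth}
If a model-complete core pp-interprets $K_3$ with parameters, then it pp-constructs $K_3$. If it has few orbits, the converse holds as well.
\end{theorem}

\begin{theorem}[Barto, Bodor, Kozik, Mottet, Pinsker~\cite{BBKMP}]\label{thm:crisploop}
Let $\bA$ be a model-complete core that does not pp-interpret $K_3$ with parameters. Let $S$ be a symmetric binary relation on $A^k$ that is pp-definable in $\bA$ and has a closed walk of odd length. Then $S$ contains a pair $(u,v)$ such that $u$ and $v$ lie in the same orbit of $\Aut(\bA)$.
\end{theorem}

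Such a pair is called a \emph{pseudoloop}. The result in~\cite{BBKMP} concerns a graph expanded by the orbits of an oligomorphic group of automorphisms. To obtain the form above, apply it to the non-isolated vertices of $S$ and use that orbits are pp-definable. The case where $S$ contains a triangle is from~\cite{BP}.

The next two facts are standard~\cite{BP}.

\begin{lemma}\label{lem:standard}
\begin{enumerate}
\item Let $G$ be oligomorphic on $C$, let $X$ be countable, and let $g,h\colon X\to C$. There are $e_1,e_2\in\overline G$ with $e_1g=e_2h$ if and only if $g(x)$ and $h(x)$ lie in the same orbit for every finite tuple $x$ over $X$.
\item A model-complete core with a pseudo Taylor polymorphism does not pp-interpret $K_3$ with parameters.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The forward implication is clear. Conversely, choose $\alpha_n\in G$ with $\alpha_ng=h$ on the first $n$ elements of $X$. By oligomorphicity and K\H{o}nig's lemma, after passing to a subsequence there are $\beta_n\in G$ such that $\beta_n\alpha_n$ and $\beta_n$ both converge pointwise. Their limits are the required maps.

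2. Suppose there is such an interpretation. Enlarge its tuple $c$ of parameters by representatives of the three vertices. Polymorphisms that fix $c$ then induce idempotent polymorphisms of $K_3$, which are projections.

Let $f$ be pseudo Taylor. The endomorphism $x\mapsto f(x,\dots,x)$ agrees with an automorphism on $c$, so we may assume that $f$ fixes $c$. In each of its identities, $e_1$ and $e_2$ then agree on $c$. After composing both with an automorphism, they fix $c$. If $f$ induces the $i$-th projection, the identity for $i$ is violated.
\end{proof}

By item~1, the pseudo-Siggers operations form a closed set, and so do the pseudo Taylor operations of each arity. In particular, these sets are measurable.

\section{From finite instances to fractional maps}\label{sec:duality}

All general existence results in this paper rest on one duality lemma. Fix an oligomorphic group $G$ on $C$ and a countable set $X$. A \emph{requirement} is a triple $(\phi,x,b)$, where $\phi\colon C^k\to\RR\cup\{\infty\}$ is $G$-invariant, $x\in X^k$ and $b\in\RR$. A fractional map $\omega$ from $X$ to $C$ \emph{meets} it if $\EE_\omega\,\phi(f(x))\le b$.

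\begin{lemma}\label{lem:duality}
Let $(\phi_j,x_j,b_j)_{j\in J}$ be a family of requirements. Suppose that for every finite $J_0\subseteq J$ and all positive rationals $(w_j)_{j\in J_0}$ there is a map $f\colon X\to C$ with
\begin{equation}\label{eq:duality}
\sum_{j\in J_0}w_j\,\phi_j(f(x_j))\le\sum_{j\in J_0}w_jb_j .
\end{equation}
Then some fractional map meets all the requirements.
\end{lemma}

\begin{proof}
Adding unused points if necessary, assume $X=\{1,2,\dots\}$. Let $\Omega_n$ be the finite set of orbits of $n$-tuples. Let $P$ be the set of sequences $(p_n)$, where $p_n$ is a probability distribution on $\Omega_n$ and is the image of $p_{n+1}$ under deletion of the last coordinate. The set $P$ is compact. Each requirement defines a closed subset of $P$: for large $n$, it says that $p_n$ vanishes on the orbits of infinite cost and satisfies one linear inequality.

Let $J_0$ be finite and non-empty, and choose $n$ at least as large as all entries of the tuples $x_j$, $j\in J_0$. For $o\in\Omega_n$, write $\phi_j(o)$ for the corresponding value of $\phi_j(f(x_j))$. Let $A\subseteq\Omega_n$ consist of the orbits on which all these values are finite. By assumption, $A$ is non-empty and
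\[
\min_{o\in A}\sum_{j\in J_0}w_j(\phi_j(o)-b_j)\le0
\]
for all positive rational weights. By continuity, this holds for all non-negative real weights. The minimax theorem gives a distribution on $A$ under which each $\phi_j$ has expectation at most $b_j$. This distribution extends to a member of $P$. By compactness, some $(p_n)\in P$ satisfies all requirements.

Choose a representative of each orbit, by induction on $n$, so that deleting the last entry of a representative gives a representative. This is possible because a tuple can be moved by an element of $G$ until its initial part is the chosen one. The $p_n$ thereby become compatible, finitely supported distributions on the sets $C^n$. Kolmogorov's extension theorem gives the required measure on $C^X$.
\end{proof}

Let $\Gamma$ be oligomorphic, let $X=C^\ell$, and let $\pi_1,\dots,\pi_\ell\colon X\to C$ be the coordinate projections. The \emph{polymorphism requirements} are the triples $(R,x,b)$, where $R$ is a relation of $\Gamma$ and $b=\frac1\ell\sum_iR(\pi_i(x))$ is finite. A fractional map meets all of them exactly if it is a fractional polymorphism.

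For a finite weighted family of polymorphism requirements, we write $\psi(f)$ for the left side of~\eqref{eq:duality} and $B$ for its right side. Then
\begin{equation}\label{eq:average}
B=\frac1\ell\sum_{i=1}^\ell\psi(\pi_i).
\end{equation}
For every tuple $x$ over $X$, the function $u\mapsto\min\{\psi(f): f(x)=u\}$ belongs to $\ex\Gamma$. Here an empty minimum is $\infty$.

\section{Cores of valued structures}

The following condition appears as a hypothesis in~\cite[Section~3]{BS}. We show that it can always be arranged.

\begin{definition}
A \emph{valued core} is an oligomorphic valued structure $\Gamma$ such that $\Gamma^*$ is a model-complete core.
\end{definition}

\begin{observation}\label{obs:core}
Let $\Gamma$ be a valued core. Then $\Aut(\Gamma)=\Aut(\Gamma^*)$. Moreover, for every $\phi\in\ex\Gamma$ and every tuple $c$, the set $\Opt(\phi(c,\cdot))$ is pp-definable in $\Gamma^*$ with parameters $c$.
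\end{observation}

\begin{proof}
Let $O$ be an orbit of $\Aut(\Gamma^*)$, so that $O\in\ex\Gamma$ by Theorem~\ref{thm:mc}. If a relation $R$ of $\Gamma$ is finite somewhere on $O$, then $\Opt(O+R)$ is a non-empty relation of $\Gamma^*$ contained in $O$, and so equals $O$. Thus $R$ is constant on $O$, which proves the first statement. For the second, let $O$ be the orbit of $c$ and substitute $c$ for $z$ in $\Opt(O(z)+\phi(z,x))$.
\end{proof}

\begin{theorem}\label{thm:core}
Every oligomorphic valued structure $\Gamma$ is fractionally homomorphically equivalent to a valued core $\Delta$, which is unique up to isomorphism. One can choose $\Delta$ as an induced substructure of $\Gamma$. For each $n$, it has at most as many orbits of $n$-tuples as $\Gamma$.
\end{theorem}

We call $\Delta$ \emph{the core} of $\Gamma$.

\begin{proof}
\emph{Existence.} Let $\bD$ be the model-complete core of $\Gamma^*$. A homomorphism $\bD\to\Gamma^*$ is an embedding, because its composition with a homomorphism back to $\bD$ is one. So we may take $\bD$ to be an induced substructure of $\Gamma^*$, with domain $D\subseteq C$. Fix a homomorphism $r\colon\Gamma^*\to\bD$, and let $\Delta$ be the restriction of $\Gamma$ to $D$.

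Let $t\in D^k$ and let $O$ be its orbit under $\Aut(\bD)$. A pp-formula that defines $O$ in $\bD$ defines a relation $Z$ in $\Gamma^*$, with $O\subseteq Z$ and $r(Z)\subseteq O$. We claim that for every $\phi\in\ex\Gamma$ of arity $k+l$,
\begin{equation}\label{eq:core}
\min_{s\in D^l}\phi(t,s)=\min_{z\in Z,\ s\in C^l}\phi(z,s).
\end{equation}
The inequality $\ge$ is clear. If the right side is finite, then $S=\Opt(Z(x)+\phi(x,y))$ is a non-empty relation of $\Gamma^*$. The map $r$ sends a tuple of $S$ into $S\cap(O\times D^l)$, and an automorphism of $\bD$ moves the image to some $(t,s)\in S$. This proves~\eqref{eq:core}.

Taking $l=0$ shows that each $\phi\in\ex\Gamma$ is constant on the orbits of $\Aut(\bD)$, so $\Delta$ is oligomorphic. For general $l$, the value $\min_{s\in C^l}\phi(t,s)$ lies between the two sides of~\eqref{eq:core}, so restriction to $D$ commutes with projection. Taking $k=0$ shows that it commutes with $\Opt$. It plainly commutes with the other operations. Hence $\ex\Delta$ consists of the restrictions of the members of $\ex\Gamma$. If such a restriction $\phi|_D$ is crisp, it equals $\Feas(\phi)|_D$. So $\Delta^*$ has the same relations as $\bD$, and $\Delta$ is a valued core.

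The inclusion is a fractional homomorphism from $\Delta$ to $\Gamma$. For the other direction, apply Lemma~\ref{lem:duality} with $X=C$ and target $D$ to the requirements $(R^\Delta,t,R^\Gamma(t))$ for $t\in\Feas(R^\Gamma)$. Its hypothesis holds because every weighted sum of atoms has the same minimum in $\Delta$ as in $\Gamma$.

Finally, $r|_D$ is an endomorphism of $\bD$ and therefore preserves orbits. This gives $Z\cap D^k=O$. So tuples in different orbits of $\Aut(\Delta)=\Aut(\bD)$ lie in different orbits of $\Aut(\Gamma)$.

\emph{Uniqueness.} Let $\Delta_1,\Delta_2$ be valued cores with fractional homomorphisms $\omega$ from $\Delta_1$ to $\Delta_2$ and $\omega'$ in the other direction. For every pp-expression $\theta$ and every tuple $t$,
\[
\EE_\omega\,\theta^{\Delta_2}(f(t))\le\theta^{\Delta_1}(t),
\]
and symmetrically for $\omega'$. Both statements follow by a simultaneous induction on $\theta$, as in Lemma~\ref{lem:improve}. In the step for $\Opt(\theta)$, one uses that the two inequalities for $\theta$ force $\min\theta^{\Delta_1}=\min\theta^{\Delta_2}$.

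Regard $\Delta_1^*$ and $\Delta_2^*$ as structures over the common countable signature of all terms $\Feas(\theta)$. They are then homomorphically equivalent, so Theorem~\ref{thm:mc} gives an isomorphism $\alpha$ between them. Let $R$ be a relation symbol and $t$ a tuple, and let $\theta$ define the orbit of $t$ in $\Delta_1$. We may take $\theta$ from the common signature, so that it defines the orbit of $\alpha(t)$ in $\Delta_2$. Thus
\[
R^{\Delta_1}(t)=\min(\theta+R)^{\Delta_1}=\min(\theta+R)^{\Delta_2}=R^{\Delta_2}(\alpha(t)).\qedhere
\]
\end{proof}

\section{The Galois connection}

\subsection{Improved relations need not be expressible}

Call a fractional polymorphism \emph{discrete} if it is concentrated on countably many operations.

\begin{proposition}\label{prop:example}
There is a valued structure $\Gamma$ with few orbits and a single ternary relation, and there are unary valued relations $h$ and $g$ on its domain, such that
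\begin{enumerate}
\item $h$ is improved by all fractional polymorphisms of $\Gamma$, but $h\notin\ex\Gamma$;
\item $g$ is improved by all discrete fractional polymorphisms of $\Gamma$, but not by all fractional polymorphisms.
\end{enumerate}
\end{proposition}

\begin{proof}
The domain is $\{a,b,c\}\cup Y$, where $Y$ is the disjoint union of two countably infinite colour classes $Y_0$ and $Y_1$. The relation $E(x,y,z)$ is finite exactly if $x\in\{a,b,c\}$ and $y,z$ are distinct elements of $Y$. On such triples,
\[
E(a,y,z)=\begin{cases}1&\text{if $y,z$ have the same colour,}\\0&\text{otherwise,}\end{cases}
\qquad E(b,y,z)=1,\qquad E(c,y,z)=0 .
\]
All permutations of $Y_0$ and of $Y_1$ are automorphisms, so $\Gamma$ has few orbits. The relations $h$ and $g$ are infinite on $Y$. Their values at $(a,b,c)$ are $(\frac12,1,0)$ and $(1,1,0)$, respectively.

\emph{Item 1.} The relation
\[
h_n(x)=\binom{2n}{2}^{-1}\min_{y_1,\dots,y_{2n}}\ \sum_{i<j}E(x,y_i,y_j)
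\]
lies in $\ex\Gamma$ and has values $(\frac{n-1}{2n-1},1,0)$. Every fractional polymorphism improves all $h_n$, and hence their limit $h$.

Every member of $\ex\Gamma$ is a constant plus a projection of a positively weighted sum of atoms over $E$, $\Feas(E)$, $\Opt(E)$, equality and the empty relation. To see this, one checks that this form is preserved by the generating operations. Only $\Opt$ needs an argument. If such a sum is finite at some assignment, then replacing $a$ and $b$ by $c$ makes it zero. So $\Opt$ is obtained by dropping the constant and replacing $E$ by $\Opt(E)$.

Suppose that $h(x)$ has this form, and eliminate equalities by identifying variables. The constant is $h(c)=0$. Since the sum is satisfiable, no variable occurs both as a first and as a later argument, and the last two variables of each atom are distinct. We may give the value $c$ to all variables other than $x$ that occur as first arguments. As $h(b)$ is finite, no atom $\Opt(E)$ has first argument $x$.

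The atoms $E(x,y,z)$ thus define a loopless weighted graph of total weight $h(b)=1$, and $h(a)$ is the least weight of the monochromatic edges in a $2$-colouring of this graph. The average over all colourings is $\frac12$, while a constant colouring has weight $1$. So $h(a)<\frac12$, a contradiction.

\emph{Item 2.} Let $\omega\in\fPol(\Gamma)$ be discrete of arity $\ell$, let $x_1,\dots,x_\ell\in\{a,b,c\}$, and let $\varepsilon>0$. Take finitely many operations of positive probability whose total probability is at least $1-\varepsilon$. They preserve $\Feas(E)$. By the pigeonhole principle there are distinct $y,z\in Y_0$ such that $f(y,\dots,y)$ and $f(z,\dots,z)$ have the same colour for each of these operations $f$. Therefore
\begin{align*}
\EE_\omega\,g(f(x_1,\dots,x_\ell))
&\le\EE_\omega\,E\bigl(f(x_1,\dots,x_\ell),f(y,\dots,y),f(z,\dots,z)\bigr)+\varepsilon\\
&\le\frac1\ell\sum_iE(x_i,y,z)+\varepsilon=\frac1\ell\sum_ig(x_i)+\varepsilon .
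\end{align*}
So $\omega$ improves $g$.

Now fix injections $\iota_0\colon Y^2\to Y_0$ and $\iota_1\colon Y^2\to Y_1$. Define a random binary operation $f$ as follows. Each $p\in Y^2$ is sent to $\iota_0(p)$ or $\iota_1(p)$ according to an independent fair coin. The pair $(b,c)$ is sent to $a$, and all remaining pairs are sent to $c$. Apply $f$ to two feasible triples. The result has cost $0$, unless their first entries are $b$ and $c$, in which case its expected cost is $\frac12$. So this is a fractional polymorphism. It does not improve $g$, because $g(a)>\frac12(g(b)+g(c))$.
\end{proof}

\subsection{Closure under limits}

In this subsection, relations may take real values. For oligomorphic $\Gamma$, let $\cl\Gamma$ be the smallest set of relations that contains $\ex\Gamma$ and is closed under the operations that generate $\ex\Gamma$, now with real scalars, and under \emph{limits}. Here $\phi$ is a limit of $\phi_1,\phi_2,\dots$ if all these relations have the same feasibility relation and $\phi_n\to\phi$ pointwise on it.

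\begin{theorem}\label{thm:galois}
Let $\Gamma$ be oligomorphic. A relation $R\colon C^k\to\RR\cup\{\infty\}$ is improved by all fractional polymorphisms of $\Gamma$ if and only if $R\in\cl\Gamma$.
\end{theorem}

\begin{proof}
The members of $\cl\Gamma$ are invariant under $\Aut(\Gamma)$, so limits are uniform and preserve improvement. Together with Lemma~\ref{lem:improve}, this proves the backward implication.

Let $R$ be improved by all fractional polymorphisms. These include the automorphisms, so $R$ is invariant. We may assume $\Feas(R)\neq\emptyset$. Let $t^1,\dots,t^\ell$ represent the orbits in $\Feas(R)$, and let $t\in(C^\ell)^k$ satisfy $\pi_i(t)=t^i$ for all $i$. Let $U$ be the smallest crisp member of $\cl\Gamma$ that contains $\Feas(R)$. It exists because there are finitely many invariant $k$-ary crisp relations. For every $\ell$-ary $\omega\in\fPol(\Gamma)$ we have $f(t)\in U$ almost surely.

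\medskip\noindent\textbf{Claim.} \emph{Let $g\colon U\to\RR$ be invariant and $\gamma\in\RR$. Suppose that $\EE_\omega\,g(f(t))<\gamma$ for every $\ell$-ary $\omega\in\fPol(\Gamma)$. Then there is $\phi\in\cl\Gamma$ with $\Feas(\phi)=U$, $\phi\ge g$ on $U$, and $\frac1\ell\sum_i\phi(t^i)\le\gamma$.}

\smallskip
Extend $-g$ by $\infty$ outside $U$. No fractional map meets both the polymorphism requirements and the requirement $(-g,t,-\gamma)$. By Lemma~\ref{lem:duality}, there is a finite weighted subfamily for which~\eqref{eq:duality} has no solution. It contains the extra requirement, since otherwise one of the $\pi_i$ would be a solution by~\eqref{eq:average}. Scale the weight of this requirement to $1$. In the notation of Section~\ref{sec:duality},
\[
\psi(f)-g(f(t))>B-\gamma\quad\text{whenever }f(t)\in U .
\]
Put $\phi(u)=U(u)+\min\{\psi(f):f(t)=u\}-B+\gamma$. Then $\phi\ge g$ on $U$, and $\frac1\ell\sum_i\phi(t^i)\le\gamma$ by~\eqref{eq:average}. In particular $\Feas(R)\subseteq\Feas(\phi)\subseteq U$, so $\Feas(\phi)=U$ by minimality. This proves the claim.

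\medskip
First apply the claim to the function $g$ that is $0$ on $\Feas(R)$ and $1$ on the rest of $U$, with $\gamma=1/n$. This gives relations $\phi_n\ge g$ that are at most $\ell/n$ on $\Feas(R)$. Suppose $U\ne\Feas(R)$. Then $\max_U\phi_n\ge1$, and a subsequence of $\phi_n/\max_U\phi_n$ converges to some $\phi\ge0$ that vanishes on $\Feas(R)$ and has maximum $1$ on $U$. The relation $\Opt(\phi)$ contradicts the minimality of $U$. Hence $U=\Feas(R)$.

Now apply the claim to $g=R$, with $\gamma=\frac1\ell\sum_iR(t^i)+\frac1n$. This gives $\phi_n\in\cl\Gamma$ with $R\le\phi_n\le R+\ell/n$. So $R\in\cl\Gamma$.
\end{proof}

\section{The algebraic dichotomy}

The next theorem is our main result. Together with Theorem~\ref{thm:core} it implies Theorem~\ref{thm:intro}, because a valued structure pp-constructs $K_3$ if and only if its core does. We view a relation $\phi$ of arity $2k$ as a cost function on pairs of $k$-tuples, and call it \emph{symmetric} if $\phi(u,v)=\phi(v,u)$ for all $u,v\in C^k$.

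\begin{theorem}\label{thm:main}
For a valued core $\Gamma$, the following are equivalent.
\begin{enumerate}
\item[(1)] $\Gamma^*$ does not pp-interpret $K_3$ with parameters.
\item[(2)] If $\phi\in\ex\Gamma$ is symmetric and $(a,b)$ is an edge of a closed walk of odd length in $\Feas(\phi)$, then there are $u,v$ in the same orbit of $\Aut(\Gamma)$ with $\phi(u,v)\le\phi(a,b)$.
\item[(3)] $\Gamma$ has a pseudo-Siggers fractional polymorphism.
\item[(4)] $\Gamma$ has a pseudo Taylor fractional polymorphism.
\end{enumerate}
These conditions hold if $\Gamma$ does not pp-construct $K_3$. If $\Gamma$ has few orbits, they hold only in that case.
\end{theorem}

The proof occupies Sections~\ref{sec:hard} and~\ref{sec:proof}. For (1)$\Rightarrow$(2), we measure the distance between tuples by the cheapest walk of even length. If the optimal edges formed a bipartite graph, their endpoints would be at positive finite distance, and we would obtain an interpretation of $K_3$. For (2)$\Rightarrow$(3), we add the pseudo-Siggers identity to the polymorphism requirements and use (2) to verify the hypothesis of Lemma~\ref{lem:duality}.

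\begin{remark}
The last sentence of Theorem~\ref{thm:main} needs a restriction on the number of orbits, already for relational structures. The countable atomless Boolean algebra with the relation $\neq$ is a model-complete core that has a pseudo-Siggers polymorphism and pp-constructs $K_3$~\cite{BKOPP}. Such a restriction is therefore also needed in the general disjointness theorem of~\cite[Section~3]{BS}. It is satisfied in the application to resilience made there.
\end{remark}

We record two consequences. Let $\mu$ be a union of connected conjunctive queries over a finite signature. There is a model-complete core $\bC_\mu$ such that a finite database maps homomorphically to $\bC_\mu$ exactly if it falsifies $\mu$. It is a reduct of a finitely bounded homogeneous structure~\cite{BS}. The resilience template $\Delta_\mu$ charges $0$ for a tuple that lies in the relevant relation of $\bC_\mu$, and $1$ for any other tuple. For an \emph{exogenous} relation, whose facts may not be deleted, the charge is $\infty$ instead of $1$.

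\begin{corollary}\label{cor:res}
For every union $\mu$ of connected conjunctive queries and every choice of exogenous relations, exactly one of the following holds: $\Delta_\mu$ pp-constructs $(\{0,1\};\OIT)$, or $\Delta_\mu$ has a pseudo-Siggers fractional polymorphism.
\end{corollary}

\begin{proof}
We have $\Aut(\Delta_\mu)=\Aut(\bC_\mu)$, so $\Delta_\mu$ has few orbits. As observed in~\cite{BS}, the relations of $\bC_\mu$ are among those of $\Delta_\mu^*$. Hence $\End(\Delta_\mu^*)\subseteq\End(\bC_\mu)=\overline{\Aut(\Delta_\mu)}$, and $\Delta_\mu$ is a valued core. Apply Theorem~\ref{thm:main}.
\end{proof}

The second consequence says that the limits in Theorem~\ref{thm:galois} never produce a new pp-construction of $K_3$, provided there are few orbits.

\begin{corollary}\label{cor:determine}
Let $\Gamma$ and $\Gamma'$ be valued structures on the same domain with $\fPol(\Gamma)\subseteq\fPol(\Gamma')$, and suppose that $\Gamma$ has few orbits. If $\Gamma'$ pp-constructs $K_3$, then so does $\Gamma$.
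\end{corollary}

\begin{proof}
Let $\Delta$ be the core of $\Gamma$, induced on $D\subseteq C$, and let $\rho$ be a fractional homomorphism from $\Gamma$ to $\Delta$. Then $\rho$ is a unary fractional polymorphism of $\Gamma$, so it improves every member of $\cl\Gamma$. Its restriction to $D$ is almost surely an endomorphism of $\Delta^*$, and so almost surely preserves the orbits of $\Aut(\Delta)$.

We claim that $\phi|_D\in\cl\Delta$ for every $\phi\in\cl\Gamma$. It suffices to show that this property is preserved by the generating operations, and only projection and $\Opt$ need an argument. Suppose $\phi$ has the property, and let $t\in D^k$ and $s\in C^l$. By the previous paragraph, there is a map $f\colon C\to D$ such that $\phi(f(t),f(s))\le\phi(t,s)$ and $f(t)$ lies in the orbit of $t$ under $\Aut(\Delta)$. As $\phi|_D$ is invariant under $\Aut(\Delta)$, the minimum of $\phi(t,\cdot)$ over $C^l$ is attained in $D^l$. So restriction commutes with projection and, taking $k=0$, with $\Opt$.

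By Theorem~\ref{thm:galois} and the claim, the restriction $\Delta'$ of $\Gamma'$ to $D$ has all its relations in $\cl\Delta$. It is fractionally homomorphically equivalent to $\Gamma'$, through $\rho$ and the inclusion. Let $\Delta^+$ carry the relations of both $\Delta$ and $\Delta'$. It has the same automorphisms and fractional polymorphisms as $\Delta$, and it is a valued core because $\End((\Delta^+)^*)\subseteq\End(\Delta^*)$.

If $\Gamma'$ pp-constructs $K_3$, so does $\Delta^+$. By Theorem~\ref{thm:main}, $\Delta^+$ then has no pseudo-Siggers fractional polymorphism. Neither does $\Delta$, so $\Delta$ and $\Gamma$ pp-construct $K_3$.
\end{proof}

\section{Hardness proofs}\label{sec:hard}

Throughout this section, $\Gamma$ is a valued core such that $\Gamma^*$ does not pp-interpret $K_3$ with parameters.

\subsection{Edges of positive finite length}

We allow a pseudometric to take the value $\infty$.

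\begin{lemma}\label{lem:distance}
Let $U\subseteq C^k$ and $S\subseteq U^2$ be crisp members of $\ex\Gamma$, with $S$ symmetric. Let $\delta\in\ex\Gamma$ restrict to a pseudometric on $U$. If $\delta$ is finite on some pair of $S$, then it is zero on some pair of $S$.
\end{lemma}

\begin{proof}
Choose $(a,b)\in S$ with $d=\delta(a,b)$ minimal, and suppose that $0<d<\infty$. Say that $u\in U$ lies \emph{between} $a$ and $b$ if $\delta(a,u)+\delta(u,b)=d$. Among the points between $a$ and $b$ at positive distance from $a$, choose $c$ with $\varepsilon=\delta(a,c)$ minimal. This is possible because $b$ is such a point and $\delta$ takes finitely many values. Let
\[
I=\{u\in U:\delta(a,u)+\delta(u,c)=\varepsilon\}.
\]
By the triangle inequality, $I$ is the set of minimisers of $U(u)+\delta(a,u)+\delta(u,c)$. By Observation~\ref{obs:core}, it is pp-definable in $\Gamma^*$ with parameters $a,c$.

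Every $u\in I$ lies between $a$ and $b$, since
\[
\delta(a,u)+\delta(u,b)\le\delta(a,u)+\delta(u,c)+\delta(c,b)=d .
\]
By the choice of $c$, we have $\delta(a,u)\in\{0,\varepsilon\}$. So $u$ is at distance zero from $a$ or from $c$. Being at distance zero is a pp-definable equivalence relation on $U$, namely $\Opt(U(u)+U(v)+\delta(u,v))$, and it has exactly two classes on $I$.

Define $\eta\in\ex\Gamma$ by
\[
\eta(u,v)=\min_{(x,y)\in S}\bigl(\delta(u,x)+\delta(y,v)\bigr).
\]
For $u,v\in U$, the minimality of $d$ and the triangle inequality give $\eta(u,v)\ge d-\delta(u,v)$. Equality holds at $(a,a)$, $(c,c)$ and $(a,c)$, as witnessed by $(x,y)=(a,b)$. It holds at $(c,a)$, as witnessed by $(b,a)\in S$. Replacing an argument by a point at distance zero changes neither side. Hence
\[
\eta(u,v)=d-\delta(u,v)\quad\text{for all }u,v\in I .
\]

Consider $\eta(u,v)+\eta(v,w)+\eta(w,u)$ on $I^3$. Its value is $3d$ if all three arguments are equivalent, and $3d-2\varepsilon$ otherwise. Its set of minimisers is therefore the preimage of the Boolean not-all-equal relation $\NAE$, and this set is pp-definable with parameters by Observation~\ref{obs:core}. So $\Gamma^*$ pp-interprets $(\{0,1\};\NAE,\{0\},\{1\})$ with parameters. That structure pp-defines every Boolean relation, and hence pp-interprets $K_3$~\cite{Book}. This contradicts our assumption on $\Gamma$.
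\end{proof}

\subsection{Optimal pseudoloops}

\begin{proposition}\label{prop:loop}
Let $\phi\in\ex\Gamma$ be symmetric, and let $(a,b)$ be an edge of a closed walk of odd length in $\Feas(\phi)$. Then there are $u,v$ in the same orbit of $\Aut(\Gamma)$ with $\phi(u,v)\le\phi(a,b)$.
\end{proposition}

\begin{proof}
Let $m$ be the length of the given walk. Traversing it three times if necessary, assume $m\ge3$. Let $T$ be the set of pairs that are edges of some closed walk of length $m$ in $\Feas(\phi)$. Then $T$ is symmetric and pp-definable, and it contains $(a,b)$. Each pair of $T$ is an edge of a closed walk of length $m$ inside $T$.

Let $\phi'$ be $\phi+T$, shifted to have minimum $0$, and let $S=\Opt(\phi')$. Every $(u,v)\in S$ satisfies $\phi(u,v)\le\phi(a,b)$. By Theorem~\ref{thm:crisploop}, applied to $\Gamma^*$, it suffices to find a closed walk of odd length in $S$.

Let $U$ be the set of tuples incident with an edge of $S$. For $n\ge1$, define $\delta_n\in\ex\Gamma$ by
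\[
\delta_n(u_0,u_{2n})=\min_{u_1,\dots,u_{2n-1}}\ \sum_{i=1}^{2n}\phi'(u_{i-1},u_i).
\]
Each $u\in U$ lies on a closed walk of length two and cost zero. So $\delta_n(u,u)=0$, and $\delta_{n+1}\le\delta_n$ on $U^2$. All values of all $\delta_n$ lie in $\frac1L\N\cup\{\infty\}$, where $L$ is a common denominator of the finite values of $\phi'$. Since $U^2$ consists of finitely many orbits, the sequence is eventually constant on $U^2$. Let $\delta=\delta_N$ be a term from which on it is constant.

The function $\delta$ is symmetric, non-negative, and zero on the diagonal of $U$. For $u,v,w\in U$,
\[
\delta(u,w)=\delta_{2N}(u,w)\le\delta(u,v)+\delta(v,w).
\]
So $\delta$ is a pseudometric on $U$. The endpoints of an edge of $S$ are joined in $T$ by a walk of even length $m-1$, so $\delta$ is finite on $S$.

By Lemma~\ref{lem:distance}, there is $(u,v)\in S$ with $\delta(u,v)=0$. A walk of cost zero uses only edges of $S$. So $u$ and $v$ are joined in $S$ by a walk of even length, and the edge $(v,u)$ closes it to a walk of odd length.
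\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication (1)$\Rightarrow$(2) is Proposition~\ref{prop:loop}, and (3)$\Rightarrow$(4) is immediate. If (4) holds, then $\Gamma^*$ has a pseudo Taylor polymorphism by Lemma~\ref{lem:improve}, and (1) follows from Lemma~\ref{lem:standard}. The last two statements of the theorem follow from Theorem~\ref{thm:growth}, because $\Gamma$ pp-constructs $K_3$ if and only if $\Gamma^*$ does. It remains to prove (2)$\Rightarrow$(3).

Let $X=C^6$, and enumerate $C^3$ without repetitions as $(a_1,b_1,c_1),(a_2,b_2,c_2),\dots$. Put
\[
p_i=(a_i,b_i,a_i,c_i,b_i,c_i),\qquad q_i=(b_i,a_i,c_i,a_i,c_i,b_i).
\]
Let $P_n$ be the crisp relation of arity $2n$ that holds for two $n$-tuples if they lie in the same orbit of $\Aut(\Gamma)$. It need not belong to $\ex\Gamma$, but it is invariant. To the polymorphism requirements of arity six, add the \emph{orbit requirements}
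\[
\bigl(P_n,\ (p_1,\dots,p_n,q_1,\dots,q_n),\ 0\bigr)\quad\text{for all }n .
\]
By Lemma~\ref{lem:standard}, a fractional map that meets all these requirements is a pseudo-Siggers fractional polymorphism. We verify the hypothesis of Lemma~\ref{lem:duality}.

Take a finite weighted subfamily. Let $\psi$ and $B$ be given by its polymorphism requirements, as in Section~\ref{sec:duality}. Choose $n\ge1$ at least as large as the index of each of its orbit requirements, and write $p=(p_1,\dots,p_n)$ and $q=(q_1,\dots,q_n)$. We need a map $f\colon X\to C$ such that $\psi(f)\le B$ and $f(p),f(q)$ lie in the same orbit.

For $u,v\in C^n$, define
\[
\chi(u,v)=\min\{\psi(f):f(p)=u,\ f(q)=v\},\qquad
\phi(u,v)=\tfrac12\bigl(\chi(u,v)+\chi(v,u)\bigr).
\]
Both relations lie in $\ex\Gamma$, and $\phi$ is symmetric. Let $a=(a_1,\dots,a_n)$, and define $b$ and $c$ likewise. The projections $\pi_1,\dots,\pi_6$ send $(p,q)$ to
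\[
(a,b),\quad(b,a),\quad(a,c),\quad(c,a),\quad(b,c),\quad(c,b),
\]
respectively. By~\eqref{eq:average},
\[
\phi(a,b)+\phi(b,c)+\phi(c,a)\le\frac12\sum_{i=1}^6\psi(\pi_i)=3B .
\]
So $a,b,c$ form a closed walk of length three in $\Feas(\phi)$, and one of its edges has cost at most $B$. By (2), there are $u,v$ in the same orbit with $\phi(u,v)\le B$. One of $\chi(u,v)$ and $\chi(v,u)$ is then at most $B$, and a map $f$ that attains this minimum is as required.
\end{proof}

For resilience without exogenous relations, the proof shows that a pp-construction of 1-in-3-SAT is always witnessed by one symmetric database. This is similar in spirit to the hardness certificates of Makhija and Gatterbauer~\cite{MG}, although the certificates are different. Call a map from a bag database to the domain of $\bC_\mu$ \emph{optimal} if it violates as few facts as possible, counted with multiplicity.

\begin{corollary}
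Let $\mu$ be a union of connected conjunctive queries, with no exogenous relations. Then $\Delta_\mu$ pp-constructs $(\{0,1\};\OIT)$ if and only if there is a bag database with pairwise disjoint tuples $w,u,v$ of distinct elements, $w$ possibly empty, such that
\begin{itemize}
\item some automorphism of the database fixes $w$ and exchanges $u$ with $v$, and
\item no optimal map sends $(w,u)$ and $(w,v)$ into the same orbit of $\Aut(\bC_\mu)$.
\end{itemize}
\end{corollary}

\begin{proof}
Given such a database, let $\phi(s,t)$ be the least cost of a map that sends $(w,u)$ to $s$ and $(w,v)$ to $t$. Then $\phi\in\ex{\Delta_\mu}$ is symmetric. Its feasibility relation says that $s$ and $t$ agree on the positions of $w$, so every feasible pair is an edge of a closed walk of length three. An optimal pair therefore violates condition~(2) of Theorem~\ref{thm:main}, and $\Delta_\mu$ pp-constructs $K_3$.

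Conversely, suppose that there is no such database, and consider the proof of (2)$\Rightarrow$(3). We have $p_i=q_j$ only if $i=j$ and $a_i=b_i=c_i$. Let $w$ list these common entries, and let $u$ and $v$ list the remaining entries of $p$ and $q$. After scaling its weights to integers, $\psi$ is a bag database. Glue two copies of it along $w$, identifying $u$ in each copy with $v$ in the other. The result has the required automorphism. Up to a reordering of coordinates, its cost function on $(p,q)$ is a positive multiple of the relation $\phi$ in that proof. By assumption, $\phi$ attains its minimum at a pair within one orbit. This was the only use of~(2). So $\Delta_\mu$ has a pseudo-Siggers fractional polymorphism, and Corollary~\ref{cor:res} excludes the pp-construction.
\end{proof}

\end{document}
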